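# Linearly Many Cuts from Any Valid Family Approximate the Strengthened Semidefinite Bound for Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a relax-and-cut method for the semidefinite relaxation of an unconstrained quadratic problem in $m$ binary variables, strengthened by an arbitrary family of valid inequalities. The separation oracle may return any violated member of the family. For Max-Cut with nonnegative weights, the method reaches relative accuracy $\varepsilon$ with $O(m/\varepsilon^2)$ cuts and separation calls, although the relaxation has dimension $m(m-1)/2$. For any objective matrix with nonnegative trace, $O(m\ln m/\varepsilon^2)$ suffice. Both numbers of cuts are optimal in the worst case for small $\varepsilon$, down to $m^{-1/2}$ and $m^{-1/2}\ln^{3/2}m$ respectively, even if the whole family is known in advance. In contrast, every linear relaxation with polynomially many inequalities in the original variables needs $\Omega(m^2/\ln m)$ cuts to reach a factor of two, for some objective and some family. The method separates the current primal matrix after adding a small correction derived from randomized rounding.

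**Keywords** Semidefinite programming · Lagrangian relaxation · Relax-and-cut · Max-Cut · Grothendieck inequality

**Mathematics Subject Classification** 90C22 · 90C27 · 90C60

## 1 Introduction

We consider the problem of maximizing $y^Tcy$ over $y\in\{-1,1\}^m$, $m\ge2$, and its strengthened semidefinite relaxation

$$\psi_*:=\max\{\langle c,z\rangle:\ z\in Z,\ \langle a_i,z\rangle\le1,\ i\in N\}. \tag{1.1}$$

Here $c$ is symmetric and not diagonal, $Z$ is the set of positive semidefinite matrices with unit diagonal, and $N$ is an arbitrary index set. Each symmetric matrix $a_i$ is *valid*:

$$\operatorname{diag}a_i=0,\qquad y^Ta_iy\le1\quad\text{for all }y\in\{-1,1\}^m. \tag{1.2}$$

This is only a normalization. A nonzero quadratic form with zero diagonal has mean zero on $\{-1,1\}^m$, and hence a positive maximum. Therefore every linear inequality satisfied by all *cut matrices* $yy^T$ is, on $Z$, either trivial or equivalent to one of this form.

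We assume that $\operatorname{tr}c\ge0$, and that we know a number $\Lambda\ge4$ such that

$$\langle c,z\rangle\ge-\Lambda\psi_*\quad\text{for all }z\in Z. \tag{1.3}$$

If $c\succeq0$, we may take $\Lambda=4$. This covers Max-Cut with nonnegative weights, where $c$ is a Laplacian. The choice $\Lambda=2m$ always works (Lemma 2.1).

Relax-and-cut methods dualize only a *working set* $J\subset N$, which a separation oracle extends. Let $\psi(J)$ be the value of (1.1) with $N$ replaced by $J$. Multipliers $u\ge0$ supported on a finite set $J$ give the bounds

$$\psi_*\le\psi(J)\le f(u):=\max_{z\in Z}\Big\{\langle c,z\rangle+\sum_{i\in J}u_i\big(1-\langle a_i,z\rangle\big)\Big\}. \tag{1.4}$$

This approach works well in computations [15,19,25]. Its convergence was studied by Helmberg [19], Belloni and Sagastizábal [5], and Kiwiel [20]. Kiwiel allows inexact oracles, and admits only sufficiently violated constraints in order to keep the working set small. His analysis, however, bounds the size of that set only by $|N|$. We ask how large it has to be.

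General results answer in terms of the dimension. Helly's theorem gives $m(m-1)/2$ constraints, volumetric cutting planes [26] use $O(m^2\ln(m/\varepsilon))$ separation calls, and the bounds of [12,13] for the oracle model are also at least quadratic in $m$ here.

We show that the number of binary variables is the relevant quantity.

- For every valid family and every exact separation oracle, our method finds a feasible $\hat z$ and multipliers $u$ with $\langle c,\hat z\rangle\ge(1-\varepsilon)f(u)$. The numbers of iterations, separation calls and nonzero multipliers are
$$O\big(m\ln\Lambda/\varepsilon^2\big). \tag{1.5}$$
For a heuristic oracle the same holds, except that $\hat z$ is only known to pass the heuristic (Theorem 3.3).
- For $4\le\Lambda\le2m$ and $m^{-1/2}\ln^{3/2}\Lambda\le\varepsilon<1/128$, the order (1.5) cannot be improved by any choice of the working set (Theorem 5.1).
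- If $Z$ is replaced by a polyhedron defined by $M$ valid inequalities, $2\le M\le e^{\sqrt m}$, then $\Omega(m^2/\ln M)$ cuts may be needed to reach a factor of two (Theorem 6.1).

The bound (1.5) involves no property of the cuts other than validity. Its factor $\ln\Lambda$ follows the worst-case integrality ratio of $Z$, which is bounded for positive semidefinite objectives [24] and of order $\ln m$ in general [2,11,23].

The closest earlier results come from sparsification and online learning. Spectral sparsification [4,9] reduces a sum of positive semidefinite matrices to $O(m/\varepsilon^2)$ terms. It can be applied to a known dual solution when the cuts have a special form, such as $b^Tzb\ge1$. The regret bounds of Hazan, Kale and Shalev-Shwartz [18] and Christiano [10] lead to nearly linear or linear counts when the cuts have bounded entrywise $l_1$-norm, as triangle inequalities do; see also [3]. We borrow the shifted log-determinant regularizer from [10].

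Arbitrary valid matrices raise two difficulties. Their values on $Z$ may be as low as order $-m$, and as high as order $\ln m$. Lemma 2.2 removes the first difficulty by bounding a local norm of a cut through a one-sided quantity, its *depth*. Lemma 2.3 removes the second. It constructs a single correction matrix along which every cut of large depth gains slack. A deep cut that is still violated after this correction must have been strongly violated before it. The oracle therefore returns sufficiently violated cuts without being given a threshold.

Section 2 develops these estimates and states the method, and Sect. 3 proves (1.5). Section 4 treats convex constraints and Max-$q$-Cut. The lower bounds occupy Sects. 5 and 6.

Matrices are mostly written in lowercase, with $\langle a,x\rangle=\operatorname{tr}ax$ for symmetric $a,x$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_*$ for the sum of singular values, and $\mathbf I$ for the identity. The matrix $x^\circ$ is $x$ with its diagonal set to zero, and $h[x]$ results from applying a scalar function $h$ to each entry. We put

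$$\tau:=\operatorname{tr}c,\qquad Z_\le:=\{x\succeq0:\ x_{jj}\le1\text{ for all }j\}.$$

If $x\in Z_\le$, then $\mathbf I+x^\circ\in Z$. Since $\mathbf I$ is feasible in (1.1), we have $\psi_*\ge\tau$.

## 2 The relax-and-cut method

### 2.1 Valid inequalities and their depth

A quadratic form with zero diagonal is affine in each variable. Hence a valid $a$ satisfies $y^Tay\le1$ on the whole cube $[-1,1]^m$.

**Lemma 2.1** (1) *If $d$ is symmetric, $\operatorname{diag}d=0$ and $|d|\le1$, then $\mathbf I+\frac2\pi d$ is a convex combination of cut matrices.*

(2) *Every valid $a$ satisfies $|a|\le\pi/2$ and*

$$|ay|^2\le8-6y^Tay\quad\text{for all }y\in[-1,1]^m. \tag{2.1}$$

(3) *The matrix $z^0:=\mathbf I+\frac2\pi c^\circ/|c^\circ|$ is feasible in (1.1), with value $\ell_0:=\tau+\frac2\pi|c^\circ|>0$. Condition (1.3) holds for $\Lambda=2m$.*

*Proof* (1) Since $|\sin[d]|\le1$, we have $\mathbf I+\sin[d]\in Z$. Let $y$ be the sign vector of a centered Gaussian vector with this covariance. The arcsine formula (cf. [17]) gives $\mathbb E\,y_jy_l=\frac2\pi d_{jl}$ for $j\ne l$.

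(2) For $a\ne0$, take $d=a/|a|$ in (1) to get $|a|\le\pi/2$. Next, choose a unit vector $v$ with $v^Tay=|ay|$, and put $\sigma:=1-y^Tay\ge0$. For $t>0$ the point $(v+ty)/(1+t)$ lies in the cube, and $v^Tav\ge-2$. Hence

$$-2+2t|ay|+t^2(1-\sigma)\le(1+t)^2 .$$

Optimizing over $t$ gives $|ay|\le1+\sqrt{3\sigma}$, so $|ay|^2\le2+6\sigma$.

(3) Feasibility follows from (1). For $z\in Z$ we have $|z|\le m$, so $\langle c,z\rangle\ge-m|c^\circ|\ge-2m\ell_0\ge-2m\psi_*$. □

Define the *depth* of $a$ at $x\succeq0$ by

$$\kappa_a(x):=\max\{\langle a,x'\rangle:\ 0\preceq x'\preceq x\}.$$

Applying this definition to $x-x'$ shows that

$$-\langle a,x'\rangle\le\kappa_a(x)-\langle a,x\rangle\quad\text{whenever }0\preceq x'\preceq x. \tag{2.2}$$

**Lemma 2.2** *Let $a$ be valid, and let $x\in Z_\le$ satisfy $x\succeq\mathbf I/3$ and $\langle a,x\rangle\ge0$. Let $K>0$ and $\kappa\ge\max\{K,\kappa_a(x)\}$. Then*

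$$|w^{1/2}aw^{1/2}|\le14\kappa/K\quad\text{whenever }0\preceq w\preceq\mathbf I+3x/K.$$

*Proof* Let $b:=x^{1/2}ax^{1/2}$, and let $\Pi$ project onto the span of its eigenvectors with positive eigenvalues. These eigenvalues sum to $\langle a,x^{1/2}\Pi x^{1/2}\rangle\le\kappa$. Since $\operatorname{tr}b\ge0$, we obtain

$$|b|\le|b|_*\le2\kappa,\qquad |ax^{1/2}|_*=|x^{-1/2}b|_*\le2\sqrt3\,\kappa. \tag{2.3}$$

Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $ax^{1/2}$, with orthonormal right singular vectors $q_j$. Put $p:=\min\{\lfloor\kappa\rfloor,m\}$. The vectors $y_j:=x^{1/2}q_j$ lie in the cube because $x\in Z_\le$, and $\sum_{j\le p}y_jy_j^T\preceq x$. By (2.1) and (2.2),

$$\sum_{j\le p}\sigma_j^2=\sum_{j\le p}|ay_j|^2\le8p-6\Big\langle a,\sum_{j\le p}y_jy_j^T\Big\rangle\le14\kappa .$$

Any remaining index satisfies $j>\kappa$, so $\sigma_j\le2\sqrt3$ by (2.3). Using (2.3) again gives $\sum_{j>p}\sigma_j^2\le12\kappa$. Thus $|ax^{1/2}|^2\le26\kappa$.

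The function $w\mapsto\operatorname{tr}(awaw)$ is nondecreasing on positive semidefinite matrices. Therefore

$$|w^{1/2}aw^{1/2}|^2\le|a|^2+\frac6K|ax^{1/2}|^2+\frac9{K^2}|b|^2\le\frac{\pi^2}4+156\frac\kappa K+36\frac{\kappa^2}{K^2}\le196\frac{\kappa^2}{K^2}.\qquad\square$$

### 2.2 Controlling the depth by rounding

We use the truncated Gaussian rounding of [11,14]. From now on, let

$$K:=5\ln\Lambda,\qquad T:=2\sqrt{\ln\Lambda},\qquad\varphi(t):=\max\{-1,\min\{1,t/T\}\}.$$

Let $\varphi_k$ be the coefficients of $\varphi$ in the orthonormal Hermite basis; they vanish for even $k$. For jointly Gaussian standard variables $\xi,\xi'$ with correlation $t$,

$$\mathbb E\,\varphi(\xi)\varphi(\xi')=\sum_k\varphi_k^2t^k=\beta\big(t+\theta h(t)\big), \tag{2.4}$$

where

$$\beta:=\varphi_1^2,\qquad\theta:=\frac1\beta\sum_{k\ge3}\varphi_k^2,\qquad h(t):=\frac1{\beta\theta}\sum_{k\ge3}\varphi_k^2t^k.$$

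Integration by parts gives $\varphi_1=\mathbb P(|\xi|<T)/T\ge(1-\Lambda^{-2})/T$. Also,

$$\beta\theta\le\mathbb E\big(\varphi(\xi)-\xi/T\big)^2=T^{-2}\,\mathbb E(|\xi|-T)_+^2\le T^{-2}e^{-T^2/2}=T^{-2}\Lambda^{-2}.$$

Since $\Lambda\ge4$, these estimates give $\theta\le1.14\Lambda^{-2}$ and $\beta(1-\theta)\ge0.8T^{-2}$. Consequently,

$$\frac1{\beta(1-\theta)}\le K,\qquad\theta K\le\frac12,\qquad\frac\theta{1-\theta}\le\frac1{3\Lambda}. \tag{2.5}$$

Let $h^{(j)}$ be the $j$-fold composition of $h$, and define

$$\chi(t):=\sum_{j\ge1}\theta^jh^{(j)}(t),\qquad t\in[-1,1].$$

This scalar function depends only on $\Lambda$.

**Lemma 2.3** *Let $x\in Z_\le$ and $r:=\chi[x]$. Then:*

(1) *$3\Lambda r\in Z_\le$ and $\langle c^\circ,r\rangle\ge-\psi_*/2$.*

(2) *Every valid $a$ satisfies*

$$\kappa_a(x)\le K-\langle a,r\rangle\qquad\text{and}\qquad\langle a,r\rangle\le\tfrac12. \tag{2.6}$$

*Proof* The coefficients of $h$ are nonnegative and sum to one. By the Schur product theorem, $h[\cdot]$ maps $Z_\le$ into itself and preserves the order $\preceq$ there. Put $x_0:=x$ and $x_{j+1}:=h[x_j]$, so that $r=\sum_{j\ge1}\theta^jx_j$.

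(1) The inclusion follows from (2.5). Applying (1.3) to $\mathbf I+3\Lambda r^\circ$ gives

$$3\Lambda\langle c^\circ,r\rangle\ge-\Lambda\psi_*-\tau\ge-(\Lambda+1)\psi_*,$$

and $(\Lambda+1)/(3\Lambda)\le1/2$.

(2) Let $0\preceq x'\preceq x_j$. Take a centered Gaussian vector with covariance $\mathbf I+(x')^\circ$, and apply $\varphi$ to its coordinates. The resulting vector $y$ lies in the cube. Since $a$ has zero diagonal, (2.4) gives

$$1\ge\mathbb E\,y^Tay=\beta\langle a,x'\rangle+\beta\theta\langle a,h[x']\rangle.$$

We have $0\preceq h[x']\preceq x_{j+1}$. Using (2.2) and maximizing over $x'$, we get

$$\kappa_a(x_j)\le\frac1\beta+\theta\big(\kappa_a(x_{j+1})-\langle a,x_{j+1}\rangle\big).$$

Multiply by $\theta^j$ and sum over $j\ge0$. The depths telescope, because $\kappa_a$ is bounded on $Z_\le$. By (2.5), the result is the first inequality of (2.6).

Applied to $x_1$, that inequality gives $\langle a,x_1\rangle\le\kappa_a(x_1)\le K-\langle a,\chi[x_1]\rangle$. Since $r=\theta(x_1+\chi[x_1])$, we conclude that $\langle a,r\rangle\le\theta K\le1/2$. □

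Absorbing the nonlinear part of a Gaussian rounding is a familiar step in proofs of Grothendieck's inequality. What we need in addition is that a single matrix $r$ serves all valid $a$ and all $0\preceq x'\preceq x$.

### 2.3 The method

Fix $\varepsilon\in(0,1)$ and put $\delta:=\varepsilon/6$. We use two oracles.

Given $z\in Z$, the *separation oracle* either returns some $i\in N$ with $\langle a_i,z\rangle>1$, together with $a_i$, or *accepts* $z$. We call it *exact* if it accepts only feasible points of (1.1). Nothing is assumed about the size of the violation.

Given a symmetric $x$, the *eigenvector oracle* either confirms that $x\succeq-\delta\mathbf I$, or returns a unit vector $v$ with $v^Txv\le-\delta/2$. A vector whose Rayleigh quotient is within $\delta/2$ of the smallest eigenvalue suffices to implement it.

**Algorithm 2.4**

**Step 0** (*Initialization*). Set $s:=\mathbf I$, $\Phi:=0$, $J:=\emptyset$, $\hat z:=z^0$ and $\ell:=\ell_0$. Set the objective weight $w_0$ and all cut weights $w_i$ to zero.

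**Step 1** (*Stopping test*). If $\Phi>m/K$, return $\hat z$ and $u_i:=w_i/w_0$, $i\in J$. Otherwise set $x:=K(s^{-1}-\mathbf I)$.

**Step 2** (*Diagonal test*). If $x_{jj}>1+\delta$ for some $j$, set $(a,b):=(e_je_j^T,1)$ and go to Step 6.

**Step 3** (*Eigenvector test*). If the eigenvector oracle returns $v$, set $(a,b):=(-vv^T,0)$ and go to Step 6.

**Step 4** (*Level test*). If $\tau+\langle c^\circ,x\rangle<\ell$, set $(a,b):=(-c^\circ,\tau-(1+\delta)\ell)$, find $t>0$ such that

$$s-tc^\circ\succ0,\qquad\ell\le\tau+K\langle c^\circ,(s-tc^\circ)^{-1}\rangle\le(1+\delta)\ell, \tag{2.7}$$

add $t$ to $w_0$, and go to Step 7.

**Step 5** (*Separation*). Set

$$\tilde x:=\frac{x+(1+\delta)\mathbf I}3,\qquad r:=\chi[\tilde x],\qquad z:=\mathbf I+\frac{(x+\delta r)^\circ}{1+3\delta}, \tag{2.8}$$

and call the separation oracle at $z$. If it accepts, set $\hat z:=z$ and $\ell:=(1+\delta)\ell$, and go to Step 1. If it returns $i$, set $J:=J\cup\{i\}$ and $(a,b):=(a_i,1)$.

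**Step 6** (*Stepsize*). Set

$$\gamma:=\frac{\langle a,x\rangle-b}K,\qquad\nu:=|s^{-1/2}as^{-1/2}|,\qquad t:=\frac{\min\{\gamma/\nu,1\}}{2\nu}.$$

If $(a,b)$ came from Step 5, add $t$ to $w_i$.

**Step 7** (*Update*). Add $\ln\det(s+ta)-\ln\det s-t(\operatorname{tr}a+b/K)$ to $\Phi$. Set $s:=s+ta$ and go to Step 1.

An iteration is a *corrective step* if it uses Step 6, a *level step* if it uses (2.7), and an *accepting step* if the oracle accepts.

**Remark 2.5** (1) At Step 5 we have $x\succeq-\delta\mathbf I$ and $x_{jj}\le1+\delta$. Hence $\tilde x\in Z_\le$ and $\tilde x\succeq\mathbf I/3$. By Lemma 2.3(1), $(x+\delta\mathbf I+\delta r)/(1+3\delta)\in Z_\le$, so $z\in Z$.

(2) The line search (2.7) has a solution. Let $\mu_j$ be the eigenvalues of $s^{-1/2}c^\circ s^{-1/2}$. The largest, $\mu_1$, is positive, since $c^\circ$ is nonzero with zero trace. The middle expression in (2.7) equals $\tau+K\sum_j\mu_j/(1-t\mu_j)$. On $[0,1/\mu_1)$ it increases continuously from $\tau+\langle c^\circ,x\rangle$ to infinity.

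(3) The updates are approximate Bregman projections [7] for a log-determinant divergence; cf. [21]. Thus the method differs from the proximal bundle method of [20], and our bounds are not claimed for the latter. Moving the separation point resembles in-out separation [6], but the direction in (2.8) is a nonlinear function of the current point.

(4) We count iterations and oracle calls in exact real arithmetic. Apart from the oracles, an iteration needs a bounded number of matrix operations, and at most one scalar line search or one entrywise evaluation of $\chi$. We have not optimized the constants.

## 3 Convergence

We show that each corrective step raises the potential $\Phi$ by a fixed amount, and that a large potential certifies a dual bound.

### 3.1 Growth of the potential

**Lemma 3.1** *The matrix $s$ stays positive definite and $\Phi$ never decreases. Each corrective step increases $\Phi$ by at least $\delta^2/(784K^2)$.*

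*Proof* Suppose $s\succ0$ at the start of an iteration, so that $s^{-1}=\mathbf I+x/K$. We first prove that at Step 6,

$$\gamma/\nu\ge\delta/(14K). \tag{3.1}$$

After Step 2, we have $\gamma/\nu=(x_{jj}-1)/(K+x_{jj})\ge\delta/(K+1+\delta)$. After Step 3, we have $\gamma\ge\delta/(2K)$ and $\nu=v^Ts^{-1}v\le1$. Both cases give (3.1), since $K\ge1$.

After Step 5, put $\rho:=\max\{0,-\langle a,r\rangle\}$. The violation $\langle a,z\rangle>1$ and the bound $\langle a,r\rangle\le1/2$ imply

$$K\gamma=\langle a,x\rangle-1>\delta\big(3-\langle a,r\rangle\big)\ge\delta(1+\rho). \tag{3.2}$$

In particular, $\langle a,\tilde x\rangle=\langle a,x\rangle/3>0$. Lemma 2.3 gives $\kappa_a(\tilde x)\le K+\rho$, and (2.8) gives $s^{-1}\preceq\mathbf I+3\tilde x/K$. By Lemma 2.2,

$$\nu\le14(1+\rho/K)\le14(1+\rho).$$

Together with (3.2), this proves (3.1).

Let $\mu_j$ be the eigenvalues of $s^{-1/2}as^{-1/2}$. Since $t|\mu_j|\le t\nu\le1/2$, we have $s+ta\succ0$ and $\ln(1+t\mu_j)\ge t\mu_j-t^2\mu_j^2$. Moreover, $\sum_j\mu_j=\operatorname{tr}a+\langle a,x\rangle/K$. The increase of $\Phi$ is therefore at least

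$$t\gamma-t^2\nu^2\ge\tfrac14\min\{\gamma/\nu,1\}^2\ge\delta^2/(784K^2).$$

For a level step, the derivative of the increment with respect to the stepsize $t'$ is

$$\frac1K\Big((1+\delta)\ell-\tau-K\langle c^\circ,(s-t'c^\circ)^{-1}\rangle\Big).$$

It is nonnegative on $[0,t]$ by (2.7) and Remark 2.5(2). Accepting steps change neither $s$ nor $\Phi$. □

### 3.2 The dual certificate

**Lemma 3.2** *If the algorithm stops, then $w_0>0$ and $f(u)\le(1+\delta)\ell$.*

*Proof* Let $(a^k,b_k,t_k)$ be the data of the successive executions of Step 7. Then

$$s=\mathbf I+\sum_kt_ka^k,\qquad\Phi=\ln\det s-\sum_kt_k(\operatorname{tr}a^k+b_k/K).$$

Let $z\succeq0$ with $\operatorname{tr}z=m$. Applying $\ln t\le t-1$ to the eigenvalues of $s^{1/2}(\mathbf I+z/K)s^{1/2}$ gives

$$\ln\det s\le\ln\det s+\ln\det(\mathbf I+z/K)\le\langle s,\mathbf I+z/K\rangle-m.$$

Hence $K\Phi\le m+\sum_kt_k(\langle a^k,z\rangle-b_k)$. The stopping test now implies

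$$\sum_kt_k\big(b_k-\langle a^k,z\rangle\big)<0. \tag{3.3}$$

For $z\in Z$, the terms from Step 2 vanish and those from Step 3 are nonnegative. The levels never decrease, so for the final $\ell$,

$$w_0\big(\langle c,z\rangle-(1+\delta)\ell\big)+\sum_{i\in J}w_i\big(1-\langle a_i,z\rangle\big)<0\quad\text{for all }z\in Z.$$

Taking $z=\mathbf I$ shows that $w_0>0$. Divide by $w_0$ and maximize over $z$. □

### 3.3 Synthesis

**Theorem 3.3** *Suppose that all $a_i$ are valid, $\operatorname{tr}c\ge0$, and (1.3) holds with $\Lambda\ge4$. For every $\varepsilon\in(0,1)$ and every separation oracle, Algorithm 2.4 stops after $O(m\ln\Lambda/\varepsilon^2)$ iterations, with an absolute implied constant. The same bound holds for $|J|$ and for the number of separation calls. Moreover:*

(1) *We have $\psi_*\le f(u)$ and $\langle c,\hat z\rangle\ge(1-\varepsilon)f(u)$. The matrix $\hat z\in Z$ is either the feasible point $z^0$ or a point accepted by the oracle.*

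(2) *If the separation oracle is exact, then $\hat z$ is feasible and*

$$(1-\varepsilon)f(u)\le\langle c,\hat z\rangle\le\psi_*\le\psi(J)\le f(u).$$

*Proof* By Lemma 3.1 and the stopping test, there are at most $784mK/\delta^2+1$ corrective steps.

At Step 5 we have $|x^\circ|\le\operatorname{tr}(x+\delta\mathbf I)\le(1+2\delta)m$, so

$$\ell\le\tau+\langle c^\circ,x\rangle\le\tau+(1+2\delta)m|c^\circ|\le3m\ell_0 .$$

Thus there are at most $1+\ln(3m)/\ln(1+\delta)$ accepting steps. By (2.7), no two level steps are consecutive. The iteration bound follows, and each iteration makes at most one separation call and adds at most one cut.

Let $U:=(1+\delta)\ell$ for the final $\ell$. By (1.4) and Lemma 3.2, $\psi_*\le f(u)\le U$. If there was no accepting step, then $\langle c,\hat z\rangle=\ell\ge(1-\varepsilon)U$.

Otherwise, the last accepting step started at level $U/(1+\delta)^2$. For its matrices $x$ and $r$, we use $\tau\ge0$ and Lemma 2.3(1) to get

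$$(1+3\delta)\langle c,\hat z\rangle\ge\tau+\langle c^\circ,x\rangle+\delta\langle c^\circ,r\rangle\ge\frac U{(1+\delta)^2}-\frac{\delta U}2\ge\Big(1-\frac52\delta\Big)U.$$

Hence $\langle c,\hat z\rangle\ge(1-6\delta)U=(1-\varepsilon)U$. This proves (1), and (2) follows. □

**Corollary 3.4** *Under the assumptions of Theorem 3.3, some $J\subset N$ satisfies*

$$\psi(J)\le(1+\varepsilon)\psi_*,\qquad|J|=O\big(\min\{m\ln\Lambda/\varepsilon^2,\ m^2\}\big).$$

*In particular, $O(m/\varepsilon^2)$ cuts suffice if $c\succeq0$, and $O(m\ln m/\varepsilon^2)$ cuts suffice whenever $\operatorname{tr}c\ge0$.*

*Proof* Apply the theorem with an exact oracle and accuracy $\varepsilon/(1+\varepsilon)$. The convex set $\{z\in Z:\langle c,z\rangle>\psi(J)\}$ and the finitely many halfspaces indexed by $J$ have no common point. By Helly's theorem in dimension $m(m-1)/2$, we can reduce $J$ to $O(m^2)$ indices without changing $\psi(J)$. □

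**Remark 3.5** (1) The dual bound can be checked by one eigenvalue computation. Let $y_j$ be the total stepsize assigned to index $j$ of Step 2, divided by $w_0$. Since (3.3) holds for all $z\succeq0$ of trace $m$,

$$f(u)\le\tau+\sum_iu_i+\sum_jy_j+m\lambda_{\max}\Big(c^\circ-\sum_iu_ia_i-\operatorname{Diag}y\Big)\le U.$$

This is the type of dual function minimized in [19] and [20, Sect. 8.3].

(2) Kiwiel [20, Rem. 7.2] describes the asymptotic effect of a separation heuristic that misses violated constraints. Theorem 3.3(1) gives a finite guarantee in our setting. Whatever the heuristic does, the bound $f(u)$ is correct, and it is within a factor $1/(1-\varepsilon)$ of the value of a point at which the heuristic finds no cut.

## 4 Extensions

### 4.1 Convex constraints

**Corollary 4.1** *Replace the inequalities of (1.1) by constraints $z\in P_i$, $i\in N$, where each $P_i$ is a closed convex set containing all cut matrices. If $\operatorname{tr}c\ge0$ and (1.3) holds, then the conclusion of Corollary 3.4 remains true.*

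*Proof* Within the affine space of matrices with unit diagonal, each $P_i$ is an intersection of halfspaces of the form (1.2). Apply Corollary 3.4 to the family of all these halfspaces. Then replace each selected halfspace by a set $P_i$ from which it came. □

For example, the exact subgraph hierarchy [1] requires every $k\times k$ principal submatrix of $z$ to be a convex combination of cut matrices. For Max-Cut with nonnegative weights, $O(m/\varepsilon^2)$ of these $\binom mk$ constraints give its bound within a factor $1+\varepsilon$, uniformly in $k$.

### 4.2 Inequalities that are valid up to a factor

**Corollary 4.2** *Suppose that $a_i/\Gamma$ is valid for each $i$, where $\Gamma\ge1$ is known. Replace $\delta r$ by $\delta r/\Gamma$ in (2.8), and $2/\pi$ by $2/(\pi\Gamma)$ in $z^0$ and $\ell_0$. If $\operatorname{tr}c\ge0$ and (1.3) holds, then the conclusions of Theorem 3.3 hold with the bound $O(\Gamma^2m\ln\Lambda/\varepsilon^2)$.*

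*Proof* Apply Lemmas 2.1–2.3 to $a/\Gamma$. The new $z^0$ is feasible. With $\rho:=\max\{0,-\langle a,r\rangle/\Gamma\}$, the argument for (3.2) gives $K\gamma\ge\delta(1+\rho)$, while $\nu\le14\Gamma(1+\rho)$. Each corrective step thus gains at least $\delta^2/(784\Gamma^2K^2)$. There are $O(\ln(3m\Gamma)/\varepsilon)$ accepting steps. The remaining estimates are unchanged. □

This covers Max-$q$-Cut with nonnegative weights [16]. Its objective is a positive multiple of a Laplacian. Its integer points are Gram matrices of $m$ vectors chosen among the unit vertices $v_1,\dots,v_q$ of a centered regular simplex.

Suppose that $\operatorname{diag}a=0$ and $\langle a,z\rangle\le b$ for all these matrices. Choose $\eta\in\{-1,0,1\}^q$ with zero sum and $|\eta|^2\ge q-1$. Given $y\in\{-1,1\}^m$, assign $v_l$ to index $j$ with probability $(1+y_j\eta_l)/q$, independently over $j$. The mean of the assigned vector is $y_j\bar v$, where $\bar v:=\sum_l\eta_lv_l/q$ and

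$$|\bar v|^2=\frac{|\eta|^2}{q(q-1)}\ge\frac1q .$$

Taking expectations gives $|\bar v|^2y^Tay\le b$. If $a\ne0$, it follows that $b>0$ and that $a/(qb)$ is valid. Hence $O(q^2m/\varepsilon^2)$ cuts suffice for every family of inequalities valid for Max-$q$-Cut. The family may include the constraints $z_{jl}\ge-1/(q-1)$.

## 5 Optimality of the working set size

We need the following result on the Grothendieck constant of the complete graph. For symmetric $p\times p$ matrices $g\ne0$ with zero diagonal, the largest possible ratio of

$$\max\{\langle g,z\rangle:z\succeq0,\ \operatorname{diag}z=1\}\qquad\text{to}\qquad\max\{y^Tgy:y\in\{-1,1\}^p\}$$

is $\Theta(\ln p)$. The upper bound is in [11,23], and the lower bound is due to Alon, Makarychev, Makarychev and Naor [2]. For $p\ge3$ the largest ratio is at least $3/2$, as shown by the triangle form $\langle g,z\rangle=-(z_{12}+z_{13}+z_{23})$.

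**Theorem 5.1** *There are absolute constants $c_0>0$ and $m_0$ such that the following hold for $m\ge m_0$ and $0<\varepsilon<1/128$.*

(1) *For each $\Lambda\in[4,2m]$ there is an instance of (1.1)–(1.3) with $\operatorname{tr}c=0$ in which $\psi(J)\le(1+\varepsilon)\psi_*$ implies*

$$|J|\ge c_0\min\{m\ln\Lambda/\varepsilon^2,\ m^2/\ln^2\Lambda\}.$$

(2) *There are a Max-Cut instance with nonnegative weights and a valid family for which $\psi(J)\le(1+\varepsilon)\psi_*$ implies*

$$|J|\ge c_0\min\{m/\varepsilon^2,\ m^2\}.$$

*Proof* (1) *The instance.* Choose a $p\times p$ matrix $g$ with zero diagonal whose maximum over cut matrices is $1$, and denote its semidefinite maximum by $1+\omega$. If $\Lambda<12$, take the triangle form, with $p=3$ and $\omega=1/2$. Otherwise take $p=\lfloor\Lambda/4\rfloor$ and a matrix with the largest ratio. In both cases,

$$p\le m/2,\qquad\omega\ge1/2,\qquad\omega=\Theta(\ln\Lambda).$$

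Place $g$ on the first $p$ coordinates.

Let $L:=2\lceil\omega\rceil$ and $d:=\lfloor m/(4L)\rfloor$. For large $m$ we have $d=\Theta(m/\omega)$. Among the other coordinates, choose $2d$ disjoint groups of size $L$, and call $d$ of them *left* and $d$ of them *right*. Let $P$ be the $m\times2d$ matrix whose columns are the indicator vectors of the groups divided by $\sqrt L$.

Let $N$ consist of the $d^2$ pairs $(j,l)$ with $j$ left and $l$ right, and define

$$b_{jl}:=\frac{P(e_j+e_l)}{\sqrt2},\qquad a_{jl}:=\frac{g-(b_{jl}b_{jl}^T)^\circ}2,\qquad c:=\frac1{d^2}\sum_{(j,l)\in N}a_{jl}.$$

For $z\in Z$,

$$\langle a_{jl},z\rangle=\tfrac12\big(\langle g,z\rangle+1-b_{jl}^Tzb_{jl}\big). \tag{5.1}$$

Thus each $a_{jl}$ is valid, and averaging the constraints gives $\psi_*\le1$. A sign vector that is optimal for $g$ and sums to zero on every group shows that $\psi_*=1$.

To check (1.3), note that $b_{jl}^Tzb_{jl}\le2L$. In the triangle case, (5.1) is at least $-3$. In the other case, Lemma 2.1 gives $|\langle g,z\rangle|\le\pi p/2$, whence $L\le2(1+\omega)\le\pi p$. Then (5.1) is at least $-4p\ge-\Lambda$.

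*A point that satisfies a small subfamily.* Let $J\subset N$ with $k:=|J|\le d^2/4$, and regard $J$ as a bipartite graph on the groups. Put

$$D:=\max\{1,4k/d\},\qquad\eta:=1/(2\sqrt D)\le1/2.$$

Call a group *light* if its degree is at most $D$, and *heavy* otherwise. At most $2k/D\le d/2$ of the $2d$ groups are heavy.

We use vectors of a kind familiar from semidefinite bounds for sparse graphs (cf. [8]). For heavy $j$ let $v_j:=0$, and for light $j$ let

$$v_j:=\frac12\Big(e_j+\frac1{\sqrt D}\sum_{l\text{ light, adjacent to }j}e_l\Big)\in\mathbb R^{2d}.$$

Then $|v_j|^2\le1/2$. For $(j,l)\in N$, the product $v_j^Tv_l$ equals $\eta$ if $j$ and $l$ are light and adjacent, and is zero otherwise.

Let $H\succeq0$ be the Gram matrix of these vectors, with its diagonal raised to $1-\eta$ on light groups and to $1+\eta$ on heavy groups. Put $q_{jl}:=\frac12(H_{jj}+H_{ll})+H_{jl}$. Then

$$q_{jl}\ge1\ \text{ for }(j,l)\in J,\qquad\frac1{d^2}\sum_{(j,l)\in N}q_{jl}\le1-\frac\eta2+\frac{\eta k}{d^2}\le1-\frac\eta4. \tag{5.2}$$

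On group $j$, the diagonal of $\omega PHP^T$ has the constant value $\omega H_{jj}/L\le1$. Raise it to one by adding a nonnegative multiple of the projector onto vectors that are supported on that group and sum to zero. Complete the matrix block-diagonally, using a semidefinite maximizer for $g$ on the first $p$ coordinates and the identity on the unused ones.

The result is a matrix $z\in Z$ with $\langle g,z\rangle=1+\omega$ and $P^TzP=\omega H$. By (5.1),

$$\langle a_{jl},z\rangle=1+\tfrac\omega2(1-q_{jl}).$$

Now (5.2) shows that $z$ satisfies the constraints in $J$, and that

$$\psi(J)\ge1+\frac\omega{16\sqrt D}.$$

*Conclusion.* Suppose that $\psi(J)\le1+\varepsilon'$ with $\varepsilon'<1/32$. Then either $k>d^2/4$, or $D\ge\omega^2/(16\varepsilon')^2>1$ and so $D=4k/d$. Hence

$$k\ge\min\Big\{\frac{d\,\omega^2}{1024\,\varepsilon'^2},\ \frac{d^2}4\Big\}. \tag{5.3}$$

Taking $\varepsilon'=\varepsilon$ proves (1).

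(2) In the triangle case, the entries of $c$ are nonpositive and sum to $-3$. Choose a diagonal that makes all row sums zero. This produces a Laplacian with nonnegative weights and adds $3$ to every objective value. The full bound becomes $4$, so (5.3) applies with $\varepsilon'=4\varepsilon$. □

**Remark 5.2** (1) Together with Corollary 3.4, the theorem determines the worst-case working set size for Max-Cut as $\Theta(\min\{m/\varepsilon^2,m^2\})$, for all $\varepsilon<1/128$. Under (1.3) with $\Lambda\le2m$, the size is $\Theta(m\ln\Lambda/\varepsilon^2)$ if also $\varepsilon^2\ge\ln^3\Lambda/m$. For smaller $\varepsilon$, our bounds differ by a factor of at most $O(\ln^2\Lambda)$.

(2) The lower bounds also apply to the number of separation calls of any method that obtains one cut per call and certifies its accuracy through (1.4).

## 6 The polyhedral case

We finally show that Corollary 3.4 fails when $Z$ is replaced by a linear relaxation of moderate size in the same variables. Extended formulations are not considered here.

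**Theorem 6.1** *There are absolute constants $c_1>0$ and $m_1$ with the following property. Let $m\ge m_1$ and $2\le M\le e^{\sqrt m}$. Let*

$$Q:=\{z=z^T:\ \operatorname{diag}z=1,\ \langle g_k,z\rangle\le1,\ k=1,\dots,M\},$$

*where all $g_k$ are valid. Then there are an objective $c\neq0$ with zero diagonal and a finite valid family such that, with $Q$ in place of $Z$,*

$$\psi_*\le1,\qquad\text{but}\qquad\psi(J)>2\ \text{ whenever }|J|\le c_1m^2/\ln M.$$

*Proof* Put $p:=\lfloor m/2\rfloor$, $d:=\lfloor p/(60\sqrt{\ln(M+1)})\rfloor$ and $n:=d^2$. For large $m$, we have $d>2\ln M$ and $n=\Theta(m^2/\ln M)$.

We first choose two subspaces on which all the $g_k$ are small. Let $U$ be a uniformly random $p\times d$ matrix with orthonormal columns. For a unit vector $v$, the variable $|U^Tv|^2$ is distributed as $\sum_{j\le d}\xi_j^2/|\xi|^2$, where $\xi$ is standard Gaussian in $\mathbb R^p$. This ratio is independent of $|\xi|^2$, whose mean is $p$. Jensen's inequality therefore gives

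$$\mathbb E\exp\big(p|U^Tv|^2/4\big)\le\mathbb E\exp\Big(\sum_{j\le d}\xi_j^2/4\Big)=2^{d/2}.$$

For a nonzero matrix $B$ with $p$ rows, $|U^TB|^2/|B|^2$ is a convex combination of such variables, so it obeys the same bound. By Markov's inequality,

$$\mathbb P\big(|U^TB|^2>(4d/p)|B|^2\big)\le2^{d/2}e^{-d}\le e^{-d/2}<1/M. \tag{6.1}$$

Let $B(a)$ be the block of $a$ with rows $1,\dots,p$ and columns $p+1,\dots,2p$. Use (6.1) first to choose $U$ for the blocks $B(g_k)$, and then to choose a second such matrix $V$ for the matrices $B(g_k)^TU$. Define $\mathcal L(a):=2U^TB(a)V$, regarded as a vector in $\mathbb R^n$. Since $|B(g_k)|\le\pi/(2\sqrt2)$ by Lemma 2.1,

$$|\mathcal L(g_k)|\le9d/p\quad\text{for all }k.$$

Let $Y:=2\operatorname{co}\{0,\mathcal L(g_1),\dots,\mathcal L(g_M)\}$ and $\phi(t):=\max\{-1,\min\{1,t\}\}$. For uniformly random $\sigma\in\{-1,1\}^n$ we use two standard facts [22]. Applying a 1-Lipschitz function that fixes zero to each coordinate of $y$ does not increase $\mathbb E\sup_y\sigma^Ty$. For $M+1$ vectors $y$ of norm at most $R$, this expectation is at most $R\sqrt{2\ln(M+1)}$. Hence

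$$\mathbb E\max_{y\in Y}\sum_i\sigma_i\phi(ny_i)\le2n\,\frac{9d}p\sqrt{2\ln(M+1)}<\frac n2 .$$

Fix $\sigma$ for which the maximum is less than $n/2$.

For $i=(j,l)\in N:=\{1,\dots,d\}^2$, let $b_i:=(Ue_j,-\sigma_iVe_l)/\sqrt2$, with a zero appended if $m$ is odd. Define

$$a_i:=-(b_ib_i^T)^\circ,\qquad c:=\frac1n\sum_ia_i.$$

For sign vectors $y$ we have $y^Ta_iy=1-(b_i^Ty)^2$. Thus the $a_i$ are valid, and $\psi_*\le1$. Moreover, $\mathcal L(a_i)=\sigma_ie_i$ and $\mathcal L(c)=\sigma/n$.

Suppose that $|J|\le n/4$ and $\psi(J)\le2$. Linear programming duality gives $u,w\ge0$ with

$$c=\sum_{i\in J}u_ia_i+\sum_kw_kg_k,\qquad\sum_iu_i+\sum_kw_k\le2.$$

The vector $y:=\sum_kw_k\mathcal L(g_k)$ lies in $Y$ and satisfies $ny_i=\sigma_i$ for $i\notin J$. Therefore $\sum_i\sigma_i\phi(ny_i)\ge n-2|J|\ge n/2$, contrary to the choice of $\sigma$. □

The theorem applies, for instance, to the metric polytope, which is defined by $O(m^3)$ triangle inequalities. Starting from that polytope, a factor of two may cost $\Omega(m^2/\ln m)$ further cuts. Starting from $Z$, it costs $O(m\ln m)$ cuts for every valid family and every objective with nonnegative trace.
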